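\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,adjustbox,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\Ex}{\mathbb E}
\newcommand{\ones}{\mathbf 1}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\diag}{diag}
\setlist[enumerate]{label=\textup{(\alph*)},itemsep=1pt}

\title{On graphs with finite-time consensus in every order\\
and their use in exact diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence of graphs has finite-time consensus if the product of its weight matrices is the exact averaging matrix. Hyper-cubes and hyper-cuboids have this property in every order, but they are sparse only when the number of agents $n$ has small prime factors. The known sparse constructions for general $n$ follow a prescribed order. This paper shows that sparsity and freedom of order are compatible for every $n$. We construct at most $\log_2 n$ pairwise commuting, symmetric, doubly stochastic matrices of degree at most $20$ whose product is the averaging matrix. A second family of bounded degree averages exactly in every order with $(1+o(1))\log_2 n$ messages per agent, which is optimal even for a prescribed order. It does so at the same expected cost when the graphs are drawn independently at random. We also prove that strictly one-peer families that tolerate reordering and repetition exist only when $n$ is a power of two. Finally, we show that a damped form of Exact Diffusion converges on these graphs, with a better dependence on the period than the known bound for Gradient Tracking.
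\end{abstract}

\section{Introduction}

Consider $n\ge2$ agents that cooperate to solve
\begin{equation}\label{eq:prob}
\underset{x\in\R^d}{\text{minimize}}\quad f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x),
\qquad f_i(x)\triangleq\Ex_{\xi_i}[F_i(x;\xi_i)].
\end{equation}
Only agent $i$ can sample gradients of the smooth function $f_i$. In each round, the agents replace their vectors by weighted averages over their neighbors in a sparse graph. When the graphs can be designed, a short sequence of such rounds can reproduce the global average exactly. This is the \emph{finite-time consensus} property.

Nguyen, Jiang, Ying and Uribe~\cite{NJYU} establish it for one-peer exponential graphs, one-peer hyper-cubes and $p$-peer hyper-cuboids. The matrices in each of these families commute. Hence the graphs may be permuted or repeated at will, and in the undirected cases all partial products are symmetric and share an eigenbasis. These benefits depend on the factorization of $n$. The one-peer families need $n$ to be a power of two, and for prime $n$ the hyper-cuboid is the complete graph. Constructions that are sparse for every $n$~\cite{Takezawa,JNUY,JLL} instead tune the weights of each round to the rounds before it. We ask whether sparse undirected graphs can average exactly \emph{in every order} for an arbitrary $n$, and we answer affirmatively.

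\paragraph{Contributions}
The main contribution is a pair of constructions. Theorem~\ref{thm:commuting} gives, for every $n$, commuting undirected graphs of bounded degree that average exactly in at most $\log_2n$ rounds. For larger degrees, its number of rounds approaches the optimum. Theorem~\ref{thm:cube} gives graphs in which almost every agent has a single peer in almost every round. They average exactly at asymptotically optimal communication cost in every order and under independent random sampling, and they tolerate lost rounds (Corollary~\ref{cor:cube}). Proposition~\ref{prop:limits} shows that for large prime $n$, no comparable family consists of one-peer graphs, of disconnected graphs, or of circulant matrices.

Both constructions distribute the $n$ agents over a set of virtual \emph{sites} whose number is a power of two. Some agents are shared between two sites. The shares are irregular, but we choose them so that their Gram matrix has the symmetries of the sites. Only this Gram matrix appears between consecutive rounds.

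As a secondary contribution, we address the question in~\cite{NJYU} of using finite-time consensus in Exact Diffusion. The method can diverge as it stands, and we prove that a damped version converges (Theorem~\ref{thm:ed}).

\paragraph{Outline}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:ftc} contains the obstructions and the two constructions. Sections~\ref{sec:alg} and~\ref{sec:analysis} describe and analyze the optimization method. The appendices contain the remaining proofs.

\section{Related work}\label{sec:related}

We first discuss topologies, then the origins of our tools, and then algorithms.

Finite-time consensus is known for de Bruijn graphs~\cite{Delvenne}, one-peer hyper-cubes~\cite{Shi} and one-peer exponential graphs~\cite{Ying}, each for special values of $n$. For general $n$, Takezawa et al.~\cite{Takezawa} use degree $k$ and at most $2\log_{k+1}n+2$ rounds. Janzer, Johnson and Leader~\cite{JLL} use at most $\frac12n\log_2n+2n$ weighted pairwise exchanges. Jiang et al.~\cite{JNUY} give factorizations adapted to clusters, and Ding et al.~\cite{Ding} reach $\lceil\log_2n\rceil$ rounds with an auxiliary variable at each agent. These four guarantees are for a prescribed order. Commuting symmetric factors can be formed from the Laplacian of any connected graph, one for each distinct nonzero eigenvalue (see~\cite{Hendrickx}), but they generally have negative weights. Song et al.~\cite{Song} sample one-peer graphs independently and obtain a constant contraction in expectation, with no guarantee of exact averaging. Table~\ref{tab} compares the families closest to ours.

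\begin{table}[t]
\caption{Doubly stochastic families with finite-time consensus. Here $p_{\max}$ is the largest prime factor of $n$, and $s\ge1$ is any integer.}\label{tab}
\centering\smallskip
\begin{adjustbox}{max width=\textwidth}
\begin{tabular}{lccccc}\toprule
Topology & Orientation & Size $n$ & Maximum degree & Rounds (at most) & Order\\\midrule
One-peer exponential~\cite{Ying} & Directed & Power of $2$ & $1$ & $\log_2n$ & Any\\
One-peer hyper-cube~\cite{Shi} & Undirected & Power of $2$ & $1$ & $\log_2n$ & Any\\
Hyper-cuboid~\cite{NJYU} & Undirected & Any & $p_{\max}-1$ & $\log_2n$ & Any\\
Base-$(k+1)$~\cite{Takezawa} & Undirected & Any & $k$ & $2\log_{k+1}n+2$ & Prescribed\\\midrule
Theorem~\ref{thm:commuting} & Undirected & Any & $10\cdot2^s$ & $\lceil(\log_2n)/s\rceil$ & Any\\
Theorem~\ref{thm:cube} & Undirected & Any $n\ge2^{12}$ & $126$ (mean $1+o(1)$) & $\log_2n$ & Any\\\bottomrule
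\end{tabular}
\end{adjustbox}
\end{table}

Our use of circulant matrices follows the Fourier proof in~\cite{NJYU}. Lemma~\ref{lem:share} is a nonnegative counterpart of the Spectral Tetris construction of tight frames~\cite{Casazza}, which also passes fractional mass between coordinates by pairs of vectors. Spectral Tetris uses signs to cancel the off-diagonal Gram entries. Nonnegative weights cannot cancel, so we make these entries equal. The site graph of Section~\ref{sec:cube} is a version of the cube-connected cycles~\cite{PV}. Denominator arguments like those in Proposition~\ref{prop:limits} appear, for equal weights, in~\cite{AA,Shi}.

On the algorithmic side, the bounds for Gradient Tracking in~\cite{NJYU} and in the more general analysis~\cite{SHP} contain a term quadratic in the period. Exact Diffusion~\cite{Yuan} sends half as many vectors. The damping that we use is taken from Local Exact-Diffusion~\cite{LED}, where it compensates for local steps on a static graph.

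\section{Finite-time consensus in every order}\label{sec:ftc}

\paragraph{Notation}
Let $J_n=\frac1n\ones\ones\tran$. A \emph{weight matrix} is a nonnegative doubly stochastic matrix, and we identify it with its graph. The \emph{degree} of agent $i$ is the number of nonzero off-diagonal entries in row $i$. The degree of a graph is the largest degree of an agent, and its number of \emph{messages} is the sum of the degrees. We write $\Lambda_\Gamma$ for the Laplacian of an unweighted graph $\Gamma$, and $e_x$ for a coordinate vector.

\subsection{Definition and obstructions}

\begin{definition}
Weight matrices $W^{(0)},\dots,W^{(\tau-1)}$ have \emph{finite-time consensus} if $W^{(\tau-1)}\cdots W^{(0)}=J_n$. They are \emph{order-free} if every finite product of these matrices in which each occurs at least once equals $J_n$.
\end{definition}

Commuting matrices with finite-time consensus are order-free. A single directed graph can be order-free, in the sense that $\tau$ copies of a de Bruijn matrix are. This has no sparse undirected analogue, since a symmetric weight matrix with $W^\tau=J_n$ equals $J_n$. The following proposition, proved in Appendix~\ref{app:ftc}, lists further constraints.

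\begin{proposition}\label{prop:limits}
Let $W^{(0)},\dots,W^{(\tau-1)}$ have finite-time consensus and degree at most $k$, and let $p$ be a prime factor of $n$. The graphs may be directed.
\begin{enumerate}
\item We have $\tau\ge\log_{k+1}n$, and the total number of messages is at least $n\log_2n$.
\item If all the matrices are circulant, then $\tau k\ge p-1$.
\item If the family is order-free, then some graph has a component whose size is divisible by $p$.
\item If the family is order-free and $k=1$, then $n$ is a power of two.
\end{enumerate}
\end{proposition}

Part (a) is standard; see~\cite{Shi,JLL} for pairwise exchanges. By (c), hyper-cuboids minimize the largest component among order-free families, and for prime $n$ some graph must be connected. We therefore look for graphs with large components and small degrees.

\subsection{Sharing agents between sites}

In the next lemma, the rows of $A$ are agents and its columns are sites.

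\begin{lemma}\label{lem:share}
Let $\Gamma$ be a connected simple graph on a finite set $X$. Let the real numbers $c_x>\frac32\deg(x)-1$, $x\in X$, have an integer sum $n$. Then there is a nonnegative matrix $A\in\R^{n\times X}$ with
\begin{equation}\label{eq:share}
A\ones=\ones,\qquad A\tran\ones=(c_x)_{x\in X},\qquad
A\tran A=\diag(c_x)-\tfrac14\Lambda_\Gamma .
\end{equation}
It consists of two rows supported in each edge of $\Gamma$ and, for each $x$, at most $c_x-\frac12\deg(x)$ further rows equal to $e_x\tran$.
\end{lemma}

\begin{proof}
We first choose numbers $\theta_{xy}\in[\frac12,\frac32]$ for adjacent $x,y$, with $\theta_{xy}+\theta_{yx}=2$, such that
\[
k_x\triangleq c_x-\sum_{y\sim x}\theta_{xy}
\]
is an integer for every $x$. Fix a rooted spanning tree and put $\theta_{xy}=1$ on the edges outside it. Working from the leaves to the root, choose $\theta_{xy}$ on the edge from $x$ to its parent $y$ so that $k_x$ is an integer. This is possible because the allowed interval has length one. Since $\sum_xk_x=n-2|E(\Gamma)|$, the value at the root is an integer too. Moreover $-1<k_x\le c_x-\frac12\deg(x)$, so $k_x\ge0$.

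Give $A$ exactly $k_x$ rows equal to $e_x\tran$. For each edge $\{x,y\}$, write $\theta=\theta_{xy}$ and add the two rows
\[
t_\pm e_x\tran+(1-t_\pm)e_y\tran,\qquad\text{where}\quad
t_\pm=\tfrac12\Big(\theta\pm\sqrt{\tfrac12-(\theta-1)^2}\Big).
\]
There are now $n$ rows, each with sum one. Direct computation gives
\[
t_++t_-=\theta,\qquad (t_+-\tfrac12)^2+(t_--\tfrac12)^2=\tfrac14 .
\]
The first identity shows that column $x$ sums to $c_x$. The second shows that $t_\pm\in[0,1]$ and that $t_+(1-t_+)+t_-(1-t_-)=\frac14$, whatever the value of $\theta$. Thus the off-diagonal entries of $A\tran A$ are $\frac14$ on edges and $0$ elsewhere. The diagonal is then determined by $A\tran A\ones=(c_x)_{x\in X}$.
\end{proof}

For example, take $11$ agents and the cycle on sites $0,1,2,3$, with $c_x=\frac{11}4$. The shares $(\theta_{01},\theta_{12},\theta_{23},\theta_{30})=(\frac34,\frac12,\frac54,1)$ give $(k_0,k_1,k_2,k_3)=(1,1,0,1)$. This placement has no rotational symmetry, yet $A\tran A$ is circulant.

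\subsection{Shared exponential graphs}

On the sites we use a symmetric version of the one-peer exponential graphs. Let $N=2^m$ with $m\ge2$, let $S$ be the cyclic shift on $\Z_N$, and put
\begin{equation}\label{eq:C}
C_0=\tfrac14(2I+S+S^{-1}),\qquad
C_l=\tfrac12\big(S^{2^{l-1}}+S^{-2^{l-1}}\big),\quad 1\le l<m .
\end{equation}

\begin{lemma}\label{lem:circ}
The matrices \eqref{eq:C} are symmetric circulant weight matrices, and $C_0\cdots C_{m-1}=J_N$.
\end{lemma}

\begin{proof}
At frequency $j$, the eigenvalue of $C_0$ is $\cos^2(\pi j/N)$, and that of $C_l$ is $\cos(2^l\pi j/N)$ for $l\ge1$. All equal $1$ at $j=0$. Every $j\in\{1,\dots,N-1\}$ is an odd multiple of $N/2^{l+1}$ for some $0\le l<m$, and then the eigenvalue of $C_l$ vanishes.
\end{proof}

\begin{theorem}\label{thm:commuting}
For all integers $n\ge2$ and $s\ge1$, there are at most $\lceil\lfloor\log_2n\rfloor/s\rceil$ pairwise commuting symmetric weight matrices of degree at most $10\cdot2^s$ whose product is $J_n$. In particular, $\lfloor\log_2n\rfloor$ matrices of degree at most $20$ suffice.
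\end{theorem}

\begin{proof}
For $n\le8$ use $J_n$, and for a power of two use hyper-cuboids with factors $2^s$ and at most one smaller factor. Otherwise let $m=\lfloor\log_2n\rfloor-1$, $N=2^m$ and $c=n/N\in(2,4)$. Apply Lemma~\ref{lem:share} to the cycle on $\Z_N$ with all $c_x=c$. Then $G\triangleq A\tran A/c$ is circulant and $G\ones=\ones$. For an $N\times N$ matrix $C$, define
\[
\Phi(C)\triangleq\tfrac1c\,ACA\tran\in\R^{n\times n}.
\]
By \eqref{eq:share}, $\Phi$ maps symmetric weight matrices to symmetric weight matrices, and
\[
\Phi(J_N)=J_n,\qquad \Phi(C)\Phi(C')=\Phi(CGC').
\]
Divide $C_0,\dots,C_{m-1}$ into $\tau=\lceil m/s\rceil$ groups of at most $s$ matrices. Let $K_l$ be the product of group $l$, and set $W^{(l)}=\Phi(K_l)$. Circulant matrices commute, so the $W^{(l)}$ commute. By Lemma~\ref{lem:circ}, their product is $\Phi(G^{\tau-1}J_N)=J_n$.

It remains to bound the degree. Each row of $A$ is supported in an edge $\{x,x+1\}$. Each $C_l$ maps a vector supported in one edge to a vector supported in two edges. Hence a row of $AK_l$ is supported in at most $2^s$ edges. An edge meets the supports of at most ten rows of $A$: six rows belong to it and its two neighboring edges, and each endpoint has at most $\lfloor c-1\rfloor\le2$ further rows. So each row of $W^{(l)}$ has at most $10\cdot2^s$ nonzero entries.
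\end{proof}

For a degree budget $k\ge20$, the theorem uses at most $\lceil\log_2n/\lfloor\log_2(k/10)\rfloor\rceil$ rounds. Up to the outer rounding, the ratio of this number to the lower bound $\log_{k+1}n$ tends to one as $k\to\infty$, uniformly in $n$.

\subsection{Shared hyper-cubes}\label{sec:cube}

Theorem~\ref{thm:commuting} exceeds the message bound of Proposition~\ref{prop:limits}(a) by a constant factor. We now remove that factor. We also recover another feature of the hyper-cube: averaging along the matchings $x\leftrightarrow x+v$ of $\F_2^m$ is exact as soon as the vectors $v$ span the space.

\begin{theorem}\label{thm:cube}
Let $n\ge2^{12}$ and $r=\lceil\log_2\log_2n\rceil$. There are an integer $m\ge1$ with $m+2r\le\log_2n$ and a family of symmetric $n\times n$ weight matrices, consisting of \emph{cube graphs} $W_v$, $v\in\F_2^m$, and $2r$ \emph{ring graphs}, with the following properties.
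\begin{enumerate}
\item Every graph has degree at most $126$. Outside a fixed set of at most $n/\log_2n$ agents, every agent has at most one peer in each cube graph.
\item A product of these matrices, in any order and with any repetitions, equals $J_n$ whenever it contains every ring graph and the labels $v$ of its cube graphs span $\F_2^m$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Construction.}
Let $M=2^r$, and choose the integer $m$ so that $c\triangleq n/(2^mM^2)\in[7,14)$. Then $m+2r\le\log_2n\le M$. Also $m\ge1$, because $n\ge14M^2$: indeed $M=16$ for $n\le2^{16}$, and $M<2\log_2n$ in general.

Let $Y=\F_2^m\times\Z_M$. Define a graph $\Gamma$ on $Y$ by joining $(x,a)$ to $(x,a\pm1)$ and, if $0\le a<m$, to $(x+e_a,a)$. It is connected and has degree at most $3$. Let $n_0$ be the integer in $[4|Y|,5|Y|)$ that is congruent to $n$ modulo $|Y|$, and put $w_0=n_0/|Y|$. Lemma~\ref{lem:share}, with mass $w_0$ at each site, gives a matrix $A_0\in\R^{n_0\times Y}$ with
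\[
A_0\tran A_0=w_0I-\tfrac14\Lambda_\Gamma .
\]
These $n_0$ agents form group $0$. Divide the other agents into $q=cM-w_0$ groups of size $|Y|$. For $g=1,\dots,q$, put $A_g=I_{|Y|}$ and $w_g=1$. Thus $A_g\ones=\ones$ and $A_g\tran\ones=w_g\ones$ for all $g\ge0$.

Next we share whole groups between the sites of a cycle $\Gamma'$ on $\Z_M$. Apply Lemma~\ref{lem:share} with mass $c-w_0>2$ at site $0$ and mass $c$ elsewhere. The masses sum to $q$. Call the resulting rows $\nu_1\tran,\dots,\nu_q\tran$, and put $\nu_0=e_0$. Then
\begin{equation}\label{eq:top}
\sum_{g=0}^qw_g\nu_g=c\ones,\qquad
\sum_{g=0}^qw_g\nu_g\nu_g\tran=cI-\tfrac14\Lambda_{\Gamma'} .
\end{equation}

Let $\Pi_v$ be the matrix of translation by $v$ on $\F_2^m$, and let $E_v=\frac12(I+\Pi_v)$. Let $C_0,\dots,C_{r-1}$ be the matrices \eqref{eq:C} on $\Z_M$. For a matrix $K$ on $Y$, let $\Psi(K)$ be block diagonal with blocks $A_gKA_g\tran/w_g$. The cube graphs are
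\[
W_v=\Psi(E_v\otimes I).
\]
The ring graphs are $U_l$ and $V_l$, $0\le l<r$, where $V_l$ is defined by its $(g,h)$ blocks:
\[
U_l=\Psi(I\otimes C_l),\qquad
V_l[g,h]=\frac{\nu_g\tran C_l\nu_h}{c}\,A_gA_h\tran .
\]
All these matrices are symmetric and nonnegative. Their row sums are one, by the first identity in \eqref{eq:top} in the case of $V_l$.

\emph{Degrees.}
Outside group $0$, the degree is at most $1$ in $W_v$ and at most $2$ in $U_l$. The size of group $0$ is $n_0=w_0n/(cM)\le n/\log_2n$. Each row of $A_0$ has at most $2$ nonzero entries, and each column has at most $\lfloor w_0+\frac92\rfloor\le9$. So in group $0$ the degree is at most $2\cdot2\cdot9=36$ in $W_v$ and at most $2\cdot3\cdot9=54$ in $U_l$.

For $V_l$, stack the matrices $A_g\otimes\nu_g\tran$ into a matrix $\tilde A$, so that $V_l=\tilde A(I\otimes C_l)\tilde A\tran/c$. Each row of $\tilde A$ has at most $2$ nonzero entries. Column $(y,b)$ has at most $4+\lfloor c-1\rfloor\le16$ if $b\ne0$, and at most $4+\lfloor c-w_0-1\rfloor+9\le21$ if $b=0$. Hence the degree is at most $2\cdot3\cdot21=126$. This proves (a).

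\emph{Exactness on $Y$.}
Let $K$ be a product of matrices of the forms $E_v\otimes I$, $I\otimes C_l$ and $A_0\tran A_0/w_0$, in which every $I\otimes C_l$ occurs and the labels $v$ span $\F_2^m$. We claim that
\begin{equation}\label{eq:claim}
K=J_{|Y|}.
\end{equation}
Translations of $\F_2^m$ are automorphisms of $\Gamma$, so every factor commutes with all $\Pi_v\otimes I$. Every factor therefore preserves their joint eigenspaces
\[
H_u=\chi_u\otimes\R^M,\qquad \chi_u(x)=(-1)^{u\cdot x},\qquad u\in\F_2^m,
\]
whose direct sum is $\R^Y$. If $u\ne0$, some label $v$ satisfies $u\cdot v=1$. Its factor vanishes on $H_u$, and hence so does $K$. On $H_0\cong\R^M$, the three kinds of factors act as $I$, $C_l$ and $I-\Lambda_{\Gamma'}/(4w_0)$. These are circulant matrices that fix $\ones$, so Lemma~\ref{lem:circ} shows that $K$ acts as $J_M$. This proves \eqref{eq:claim}.

\emph{Exactness on the agents.}
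Let $P$ be a product as in (b). In each factor, every $(g,h)$ block is a scalar multiple of $A_gK'A_h\tran$. Here $K'$ is $E_v\otimes I$ for $W_v$, is $I\otimes C_l$ for $U_l$, and is $I$ for $V_l$. Multiplying blocks inserts the matrices $A_g\tran A_g$ between them. Thus $P[g,h]$ is a linear combination of matrices $A_gKA_h\tran$ with $K$ as in \eqref{eq:claim}. Every block of $P$ is therefore a constant matrix. So $Pz$ depends only on the group means of $z$, and it suffices to prove $Pz=J_nz$ for vectors $z$ that are constant on each group.

Identify such a vector with $(z_0,\dots,z_q)$. Let $B$ have rows $\nu_g\tran$, and let $D=\diag(w_g)$. On these vectors, $W_v$ and $U_l$ act as the identity, and $V_l$ acts as $BC_lB\tran D/c$. By \eqref{eq:top}, the matrix $B\tran DB/c$ is circulant and fixes $\ones$. Since every $V_l$ occurs in $P$, Lemma~\ref{lem:circ} gives
\[
Pz=\frac1cBJ_MB\tran Dz=\frac{\sum_gw_gz_g}{cM}\,\ones .
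\]
Group $g$ has $w_g|Y|$ agents and $n=cM|Y|$, so the right-hand side is $J_nz$.
\end{proof}

The following consequences are proved in Appendix~\ref{app:ftc}.

\begin{corollary}\label{cor:cube}
For every $n\ge2^{12}$, there are undirected graphs of degree at most $126$ that achieve each of the following.
\begin{enumerate}
\item \emph{Every order.} An order-free family has at most $\log_2n$ graphs and at most $n\log_2n+O(n\log\log n)$ messages in total.
\item \emph{No schedule.} Graphs drawn independently from one fixed distribution reach the exact average almost surely. In expectation, this takes at most $(1+o(1))\log_2n$ rounds and $(1+o(1))\,n\log_2n$ messages.
\item \emph{Lost rounds.} For every integer $b\ge1$, there is a list of at most $\log_2n+3b(r+1)$ graphs whose product is $J_n$ after any $b$ of them are deleted and the rest are arbitrarily reordered.
\end{enumerate}
\end{corollary}

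By Proposition~\ref{prop:limits}(a), the message counts in (a) and (b) have the optimal leading constant, even among directed sequences with a prescribed order. By Proposition~\ref{prop:limits}(d), some agents with more than one peer are unavoidable in (a) unless $n$ is a power of two.

\section{Algorithm description}\label{sec:alg}

Let $W^{(0)},W^{(1)},\dots$ now denote the weight matrices in the order in which they are used. Stack the agents' vectors as the rows of $n\times d$ matrices, and let $\nabla F^{(t)}$ have rows $\nabla F_i(x_i^{(t)};\xi_i^{(t)})$. All agents start at the same point $\bar x^{(0)}$, and $y^{(0)}=0$. Given a stepsize $\alpha>0$ and a damping factor $\beta\in(0,1]$, the iteration is
\begin{equation}\label{eq:ed}
\begin{aligned}
u^{(t)}&=x^{(t)}-\alpha\nabla F^{(t)}-y^{(t)},\\
x^{(t+1)}&=W^{(t)}u^{(t)},\\
y^{(t+1)}&=y^{(t)}+\beta\big(u^{(t)}-x^{(t+1)}\big).
\end{aligned}
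\end{equation}
Each round uses one stochastic gradient per agent and one vector per message.

For $\beta=1$ this is Exact Diffusion, since for $t\ge1$,
\[
x^{(t+1)}=W^{(t)}\big(2x^{(t)}-x^{(t-1)}-\alpha(\nabla F^{(t)}-\nabla F^{(t-1)})\big).
\]
That choice can diverge for every stepsize. Cycle through the one-peer hyper-cubes with $n=2^\tau$ and $\tau\ge3$. Take $d=1$, exact gradients, $\bar x^{(0)}=0$, and $f_i(x)=\pm x$, with the sign given by the bit that is averaged last. Then $x^{(t)}$ is $a_t$ times the vector of signs, with $a_0=0$ and $a_1=-\alpha$. We have $a_{t+1}=0$ if $\tau$ divides $t+1$, and $a_{t+1}=2a_t-a_{t-1}$ otherwise. Hence $|a_{j\tau-1}|=\alpha(\tau-1)^j$. We avoid this growth by taking $\beta$ of order $1/\tau$.

\section{Algorithm analysis}\label{sec:analysis}

\subsection{Assumptions}

\begin{assumption}\label{ass:f}
Each $\nabla f_i$ is $L$-Lipschitz, and $\Delta\triangleq f(\bar x^{(0)})-\inf f$ is finite. Conditionally on the past, the agents' stochastic gradients are independent and unbiased, with variance at most $\sigma^2$.
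\end{assumption}

\begin{assumption}\label{ass:w}
The sequence $\{W^{(t)}\}$ is fixed independently of the samples. For some $\tau\le n$, the product of any $\tau$ consecutive matrices is $J_n$.
\end{assumption}

For an order-free family, it suffices that every graph occurs in every window of $\tau$ rounds. With Theorem~\ref{thm:commuting}, cyclic use gives $\tau\le\log_2n$, and an arbitrary new permutation in each pass gives $\tau<2\log_2n$. Heterogeneity enters only through its initial value
\[
\zeta^2\triangleq\frac1n\sum_{i=1}^n\|\nabla f_i(\bar x^{(0)})-\nabla f(\bar x^{(0)})\|^2 .
\]

\subsection{Convergence analysis}

Let $\bar x^{(t)}$ be the mean of the agents' iterates. The next theorem is proved in Appendix~\ref{app:ed}.

\begin{theorem}\label{thm:ed}
Let Assumptions~\ref{ass:f} and~\ref{ass:w} hold. If $\beta=\frac1{8\tau}$ and $0<\alpha\le\frac1{8\tau L}$, then for all $T\ge1$ the iterates \eqref{eq:ed} satisfy
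\[
\frac1T\sum_{t=0}^{T-1}\Ex\|\nabla f(\bar x^{(t)})\|^2
\le\frac{2\Delta}{\alpha T}+\frac{\alpha L\sigma^2}{n}+75\,\tau\alpha^2L^2\sigma^2+\frac{2\tau\zeta^2}{T}.
\]
\end{theorem}

Taking $\alpha=\min\big\{\frac1{8\tau L},\,(\frac{n\Delta}{L\sigma^2T})^{1/2},\,(\frac{\Delta}{\tau L^2\sigma^2T})^{1/3}\big\}$ turns the bound into
\begin{equation}\label{eq:rate}
O\bigg(\Big(\frac{L\Delta\sigma^2}{nT}\Big)^{1/2}
+\tau^{1/3}\Big(\frac{L\Delta\sigma}{T}\Big)^{2/3}
+\frac{\tau(L\Delta+\zeta^2)}{T}\bigg).
\end{equation}

\subsection{Discussion and comparison}

The bound for Gradient Tracking in~\cite{NJYU} has the same first term as \eqref{eq:rate}. Its other two terms carry the factors $\tau$ and $\tau^2$ in place of $\tau^{1/3}$ and $\tau$. It also uses two vectors per message, and a warm-up in place of the term in $\zeta$. The dependence on $\tau$ in \eqref{eq:rate} is that of decentralized SGD on identical local functions~\cite{Takezawa}. The middle term can be removed by holding the model fixed during inner communication loops and accumulating gradients, as in~\cite{HY}. Our comparison is among methods that update the model in every round.

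\section{Conclusions and future work}

The prime factors of $n$ constrain the component sizes of an order-free family, but they do not force large degrees. For every $n$, commuting undirected graphs of bounded degree average exactly in logarithmically many rounds. Freedom of order costs asymptotically nothing in total communication.

Our degree bounds are not sharp, and the constructions are mainly of interest for large $n$. The least degree that permits undirected order-free families of length $O(\log n)$ for all $n$ lies between $2$ and $20$, and we have not determined it. We also do not know whether a commuting family can attain the message count of Corollary~\ref{cor:cube}(a).

\appendix

\section{Supplementary materials for Section~\ref{sec:ftc}}\label{app:ftc}

\subsection{Proof of Proposition~\ref{prop:limits}}

(a) Start a Markov chain $Z_0,\dots,Z_\tau$ from the uniform distribution, with transition matrices $W^{(\tau-1)},\dots,W^{(0)}$. Every $Z_l$ is uniform, and $Z_\tau$ is independent of $Z_0$. Let $d_i^{(l)}$ be the degree of agent $i$ in $W^{(l)}$. The chain rule for entropy gives
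\[
\log_2n=H(Z_\tau\mid Z_0)\le\sum_{l=1}^{\tau}H(Z_l\mid Z_{l-1})
\le\frac1n\sum_{l,i}\log_2\big(1+d_i^{(l)}\big).
\]
Each logarithm is at most $\log_2(k+1)$ and at most $d_i^{(l)}$, which gives the two bounds.

(b) We use the following theorem~\cite{Tao}: for prime $p$, the supports of a nonzero function on $\Z_p$ and of its Fourier transform have sizes that sum to at least $p+1$. Sum the entries of the first column of $W^{(l)}$ over each residue class modulo $p$. This gives a nonzero function on $\Z_p$ with at most $k+1$ nonzero values. Its Fourier coefficients are the eigenvalues of $W^{(l)}$ at the frequencies $jn/p$, so at most $k$ of these vanish. Each of the $p-1$ frequencies with $0<j<p$ must be annihilated by some factor. Hence $\tau k\ge p-1$.

(c) In an order-free family, each factor may be replaced by any positive power. By multilinearity,
\begin{equation}\label{eq:poly}
\varphi_{\tau-1}(W^{(\tau-1)})\cdots\varphi_0(W^{(0)})=J_n
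\end{equation}
for all complex polynomials with $\varphi_l(0)=0$ and $\varphi_l(1)=1$. The components of a doubly stochastic matrix are strongly connected. So as $j\to\infty$, the matrix $(W+\dots+W^j)/j$ tends to the matrix that averages within each component of $W$. Passing to this limit in \eqref{eq:poly} expresses $1/n$ as a sum of products of reciprocals of component sizes. Therefore $p$ divides one of these sizes.

(d) Fix a member $W$ of the family. A component with at least two agents is strongly connected and has in-degree one, so it is a directed cycle, possibly of length two. Double stochasticity makes its block equal to $(1-a)I+aS$, with $S$ a cyclic shift and $a\in(0,1]$. This block is diagonalizable, and its eigenvalues lie on the circle $|z-(1-a)|=a$. Circles with different $a$ meet only at $1$, and only the circle with $a=\frac12$ contains $0$.

By interpolation, there is thus a polynomial $\varphi$ that fixes $0$, $1$ and the eigenvalues of the blocks with $a=\frac12$, and maps the eigenvalues of the other blocks to $1$. The entries of $\varphi(W)$ lie in $\{0,\frac12,1\}$. Using such a polynomial for each factor in \eqref{eq:poly} shows that $2^\tau/n$ is an integer. \qed

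\subsection{Proof of Corollary~\ref{cor:cube}}

By Theorem~\ref{thm:cube}(a), a cube graph has at most $n(1+126/\log_2n)$ messages, and a ring graph has at most $126n$.

(a) Take the $2r$ ring graphs and the cube graphs of a basis of $\F_2^m$. They are order-free by Theorem~\ref{thm:cube}(b), and they have at most $n(m+126+252r)$ messages.

(b) With probability $\rho=(\log_2n)^{-1/2}$, draw a uniformly random ring graph. Otherwise draw $W_v$ with $v$ uniform in $\F_2^m$. The expected number of uniform vectors needed to span $\F_2^m$ is $\sum_{j=1}^m(1-2^{-j})^{-1}\le m+2$. The expected number of ring draws needed to see all ring graphs is $2r\sum_{j=1}^{2r}1/j\le4r^2$. So the condition of Theorem~\ref{thm:cube}(b) is first met at a stopping time of mean at most
\[
\frac{m+2}{1-\rho}+\frac{4r^2}{\rho}=(1+o(1))\log_2n .
\]
One draw has at most $(1+o(1))n$ messages in expectation. Wald's identity gives the bound on the total.

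(c) We use the Gilbert--Varshamov argument. Let $s=r+3$, and draw $\ell=m+bs$ independent uniform vectors $v\in\F_2^m$. For a fixed $u\ne0$, the probability that at most $b$ of them satisfy $u\cdot v=1$ is
\[
2^{-\ell}\sum_{j\le b}\binom\ell j\le2^{-\ell}\Big(\frac{3\ell}b\Big)^b
\le2^{-m}\Big(\frac{3(m+s)}{2^s}\Big)^b<2^{-m},
\]
because $m\le2^r$ and $r\ge4$. By a union bound, some choice of vectors has this behavior for no $u\ne0$. These vectors still span $\F_2^m$ after any $b$ deletions. Take their cube graphs and $b+1$ copies of each ring graph. The list has length $m+2r+3b(r+1)$, and Theorem~\ref{thm:cube}(b) applies after any $b$ deletions. \qed

\section{Supplementary materials for Section~\ref{sec:analysis}}\label{app:ed}

We prove Theorem~\ref{thm:ed}. For an $n\times d$ matrix $a$, let $\hat a=(I-J_n)a$, and let $\|a\|$ be the Frobenius norm. For a random sequence, put $\cN(a)=(\sum_{t=0}^{T-1}\Ex\|a^{(t)}\|^2)^{1/2}$. Let $h^{(t)}$ have rows $\nabla f_i(x_i^{(t)})$, let $\bar h^{(t)}$ be their mean, and set $Q=\cN(\bar h)$. The noise is $s^{(t)}=\nabla F^{(t)}-h^{(t)}$.

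\paragraph{Descent inequality}
By induction $J_ny^{(t)}=0$, so $\bar x^{(t+1)}=\bar x^{(t)}-\alpha(\bar h^{(t)}+\bar s^{(t)})$. Here $\bar s^{(t)}$ has conditional mean zero and variance at most $\sigma^2/n$. Smoothness gives
\[
\Ex f(\bar x^{(t+1)})\le\Ex f(\bar x^{(t)})-\alpha\Ex\langle\nabla f(\bar x^{(t)}),\bar h^{(t)}\rangle
+\frac{\alpha^2L}2\Big(\Ex\|\bar h^{(t)}\|^2+\frac{\sigma^2}n\Big).
\]
Use $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ and $\|\nabla f(\bar x^{(t)})-\bar h^{(t)}\|^2\le L^2\|\hat x^{(t)}\|^2/n$, and sum over $t$:
\begin{equation}\label{eq:descent}
\sum_{t=0}^{T-1}\Ex\|\nabla f(\bar x^{(t)})\|^2+(1-\alpha L)Q^2
\le\frac{2\Delta}\alpha+\frac{L^2}n\cN(\hat x)^2+\frac{\alpha L\sigma^2T}n .
\end{equation}

\paragraph{Consensus inequality}
Let $b^{(t)}$ have rows $\nabla f_i(\bar x^{(t)})-\nabla f(\bar x^{(t)})$, and define
\[
p^{(t)}=\beta\hat x^{(t)}-\alpha(\hat h^{(t)}-b^{(t)}),\qquad
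z^{(t)}=y^{(t)}+\beta\hat x^{(t)}+\alpha b^{(t)},\qquad
\delta^{(t)}=b^{(t+1)}-b^{(t)}.
\]
Smoothness gives $\|\hat h^{(t)}-b^{(t)}\|\le L\|\hat x^{(t)}\|$ and $\|\delta^{(t)}\|\le L\sqrt n\,\|\bar x^{(t+1)}-\bar x^{(t)}\|$. Since $\beta+\alpha L\le\frac1{4\tau}$,
\begin{equation}\label{eq:small}
\cN(p)\le\frac{\cN(\hat x)}{4\tau},\qquad
\cN(\delta)\le\alpha L\big(\sqrt n\,Q+\sigma\sqrt T\big).
\end{equation}
From \eqref{eq:ed}, we have $\hat u^{(t)}=\hat x^{(t)}+p^{(t)}-z^{(t)}-\alpha\hat s^{(t)}$ and $z^{(t+1)}=y^{(t)}+\beta\hat u^{(t)}+\alpha b^{(t+1)}$. Therefore
\begin{align*}
\hat x^{(t+1)}&=W^{(t)}\big(\hat x^{(t)}+p^{(t)}-z^{(t)}-\alpha\hat s^{(t)}\big),&\hat x^{(0)}&=0,\\
z^{(t+1)}&=(1-\beta)z^{(t)}+\beta p^{(t)}-\alpha\beta\hat s^{(t)}+\alpha\delta^{(t)},&\|z^{(0)}\|&=\alpha\zeta\sqrt n .
\end{align*}
Unroll both recursions. In the first, all inputs are annihilated by $J_n$, so by Assumption~\ref{ass:w} they vanish after $\tau$ multiplications. Products of weight matrices have operator norm one. In the second, use $\sum_j(1-\beta)^{2j}\le\sum_j(1-\beta)^j=1/\beta$. Noise terms from different rounds are orthogonal in expectation, and $\Ex\|\hat s^{(t)}\|^2\le n\sigma^2$. The triangle inequality for $\cN$ now gives
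\begin{align*}
\cN(\hat x)&\le\tau\big(\cN(p)+\cN(z)\big)+\alpha\sigma\sqrt{\tau nT},\\
\cN(z)&\le\alpha\zeta\sqrt{n/\beta}+\cN(p)+\alpha\sigma\sqrt{\beta nT}+\frac\alpha\beta\cN(\delta).
\end{align*}
Substitute the second bound into the first. By \eqref{eq:small}, the term $2\tau\cN(p)$ is at most $\frac12\cN(\hat x)$ and can be absorbed. With $\beta=\frac1{8\tau}$, this yields
\begin{align*}
\frac{L\,\cN(\hat x)}{\sqrt n}
&\le2\sqrt8\,\tau^{3/2}\alpha L\zeta+16\tau^2\alpha^2L^2\Big(Q+\sigma\sqrt{T/n}\Big)
+\Big(2+\frac1{\sqrt2}\Big)\alpha L\sigma\sqrt{\tau T}\\
&\le\zeta\sqrt{\tau/2}+\frac Q4+5\alpha L\sigma\sqrt{\tau T},
\end{align*}
where the last step uses $\tau\alpha L\le\frac18$ and $\tau\le n$. Hence
\[
\frac{L^2}n\cN(\hat x)^2\le\frac32\tau\zeta^2+\frac3{16}Q^2+75\,\tau\alpha^2L^2\sigma^2T .
\]
Insert this into \eqref{eq:descent}, use $1-\alpha L\ge\frac3{16}$, and divide by $T$. \qed

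\end{document}
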